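\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reg}{\mathcal{R}_T}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Computational Dichotomy for Bandit Feedback\\ in Online Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
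\maketitle

\begin{abstract}
In online structured prediction with bandit feedback, the learner sees the loss of its prediction but not the true output. Shibukawa et al.\ obtained a surrogate regret bound of $O(T^{2/3})$, independent of the number of outputs, when the model's features can be recovered linearly from the loss. That condition already fails for linear-chain models. We determine which feedback suffices to learn such models in polynomial time. For target losses that are sums of integer-valued squared Euclidean distances between tokens, the criterion is whether the tokens admit well-conditioned polynomial interpolation of bounded degree. If they do, an estimator that exponentiates the observed loss achieves surrogate regret $O(\sqrt T+D)$ under delay $D$, with polynomial dependence on the problem size. If they do not, then under the Learning with Errors assumption every polynomial-time learner suffers linear surrogate regret over arbitrarily long polynomial horizons. Thus, absolute-error feedback is easy and squared-error feedback is hard. Ranking has a similar separation: feedback by Spearman's footrule is easy and feedback by Kendall's distance is hard, although the two distances are within a factor of two. All the hard problems become learnable given either the true outputs or unlimited computation.
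\end{abstract}

\section{Introduction}
Structured prediction asks for an element of a large finite set $\Y$, such as a set of sequences or rankings, given an input vector. The usual method maps the input linearly to scores of small parts of the output and trains this map with a convex surrogate loss. In \emph{Online Structured Prediction} (OSP), performance over $T$ rounds is measured by the \emph{surrogate regret}: the learner's cumulative target loss minus the cumulative surrogate loss of a fixed linear estimator. When true outputs are revealed, gradient descent keeps this quantity bounded \cite{H20,SBTO24}.

Shibukawa et al.\ \cite{STSY25} studied OSP under \emph{bandit feedback}, where only the value of the target loss is revealed. Their general bound is $O(\sqrt{KT})$, where $K=|\Y|$ is typically exponential. They replaced it with the $K$-independent bound $O(T^{2/3})$ for a class of losses called SELF*, for which a linear function of the feedback is an unbiased estimate of the features of the true output.

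This leaves out the standard models with interactions between labels. The Hamming loss of a sequence is a sum of functions of single tokens, and so is the expectation of every estimator that is linear in this loss. A linear-chain model \cite{LMP01,NMBC18} needs the indicators of adjacent \emph{pairs}. The obstacle is not statistical, since an exponential-time algorithm has a $K$-independent bound (Proposition~\ref{prop:stat}). We therefore ask: \emph{for which target losses can a polynomial-time learner use the loss value in place of the true output?}

\begin{table}[t]
\centering\small
\caption{Surrogate regret under bandit feedback with delay $D$. The bounds hide factors polynomial in the size of the model, and in the parameter $\omega$ of \cite{STSY25} for SELF*. ``Hard'' means that, under LWE, no polynomial-time learner achieves $O(T^{1-\delta})$ in this sense for any $\delta>0$, even when $D=0$.}
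\label{tab:main}
\begin{tabular}{llll}
\toprule
Model & Target loss & Reference & Surrogate regret\\
\midrule
As in \cite{STSY25} & SELF & \cite{STSY25} & $O(\sqrt{(K+D)T})$\\
 & SELF* & \cite{STSY25} & $O((D+1)^{1/3}T^{2/3})$\\
 & SELF* & Corollary~\ref{cor:self} & $O(\sqrt T+D)$\\
\midrule
Linear chain & Any tame family & Theorem~\ref{thm:main} & $O(\sqrt T+D)$\\
 & Any other admissible family & Theorem~\ref{thm:main} & Hard\\
\midrule
Ranking & Spearman's footrule & Theorem~\ref{thm:rank} & $O(\sqrt T+D)$\\
 & Kendall's distance & Theorem~\ref{thm:rank} & Hard\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions}
Our main result, Theorem~\ref{thm:main}, is a dichotomy for linear-chain models whose target loss adds up a token loss $\ell(c,c')=\|\psi_c-\psi_{c'}\|^2$. We require that $\ell$ be integer-valued and that each token have a neighbor at loss one. This class includes the 0-1 loss, absolute and squared error, and distances in trees, grids and hypercubes. We call a family of such losses \emph{tame} if polynomials of a fixed degree, with polynomially bounded coefficients, interpolate every indicator function on the points $\psi_c$. Tame families admit efficient learning at the rate $\sqrt T$. Under the Learning with Errors (LWE) assumption, no other family admits efficient learning at any rate $T^{1-\delta}$. Table~\ref{tab:main} summarizes the results.

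The upper bound (Section~\ref{sec:upper}) exponentiates the feedback, which turns a sum over tokens into a product. Inverting the small matrix $(e^{-\tau\ell(c,c')})$ then recovers the gradient up to an unknown scalar factor close to one, and the surrogate gap absorbs this factor. The method applies to every graphical model with factors of bounded size. Its analysis also improves the $T^{2/3}$ bound of \cite{STSY25} to $\sqrt T$ and makes the cost of delay additive.

The lower bound (Section~\ref{sec:lower}) starts from the failure of interpolation. This failure yields two token distributions with disjoint supports whose losses have almost equal low-order moments under every prediction. We use them to encode the intermediate states of a decryption carried out by the chain. The true output displays these states, while its loss reveals essentially only the plaintext. For a fixed token loss with interpolation degree $k$, our two bounds show that the number of rounds needed on sequences of length $n$ is $n^{\Theta(k)}$.

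Section~\ref{sec:rank} proves the separation for ranking, with the permutation-matrix features used in \cite{STSY25}. Since the two losses there agree up to a factor of two, the difficulty is caused by the feedback and not by the objective. Appendix~\ref{app:related} discusses related work and the origins of our tools.

\section{Preliminaries}
\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. The entrywise $j$th power of a matrix $\Gamma$ is $\Gamma^{\circ j}$, and $\Gamma^{\circ0}$ is the all-ones matrix. Outputs are identified with their embeddings in $\R^d$.

\subsection{Online structured prediction}
An oblivious environment fixes $(x_t,y_t)\in\R^m\times\Y$ with $\|x_t\|\le1$ for $t\in[T]$. In round $t$, the learner sees $x_t$ and predicts $\hat y_t\in\Y$. It observes $L(\hat y_t;y_t)\in[0,1]$ at the end of round $t+D$. The function $L$ is known and satisfies $L(y;y)=0$. For a comparator $U\in\R^{d\times m}$ with $\|U\|\le B$, where $B\ge1$, the surrogate regret is
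\[
\reg=\sum_{t=1}^T L(\hat y_t;y_t)-\sum_{t=1}^T S_t(U),\qquad S_t(W)=S(Wx_t;y_t).
\]
A learner is \emph{efficient} if it is a randomized algorithm whose total running time is polynomial in $d$, $m$, $B$, $T$, the bit length of the inputs, and the size of the token loss defined below.

\subsection{Fenchel--Young loss}
The surrogate is a Fenchel--Young loss $S(\theta;y)=\Omega^*(\theta)+\Omega(y)-\ip{\theta,y}$, where $\Omega$ is strongly convex with domain $\conv(\Y)$ \cite{BMN20}. It is nonnegative and convex in $\theta$. Its gradient is $\hat y_\Omega(\theta)-y$, where $\hat y_\Omega(\theta)$ maximizes $\ip{\theta,\mu}-\Omega(\mu)$. We use the following properties.

\begin{assumption}\label{asp:sur}
There are constants $a\in(0,1)$ and $b,\beta>0$, a possibly randomized decoder $\phi(\theta)\in\Y$, and a deterministic \emph{anchor} $y^*(\theta)\in\Y$ such that, for all $\theta$ and $y$,
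\[
\E[L(\phi(\theta);y)]\le(1-a)S(\theta;y),\quad
\|\nabla S(\theta;y)\|^2\le bS(\theta;y),\quad
\ind[y\ne y^*(\theta)]\le\beta S(\theta;y).
\]
\end{assumption}

The first two inequalities are those used in \cite{SBTO24,STSY25}. The third also holds in their setting. Suppose that, in some norm, $\Omega$ is $\lambda$-strongly convex and distinct outputs are at distance at least $\nu$. Let $y^*(\theta)$ be an output nearest to $\hat y_\Omega(\theta)$. In that norm,
\begin{equation}\label{eq:anchor}
\|y^*(\theta)-y\|^2\le4\|\hat y_\Omega(\theta)-y\|^2\le(8/\lambda)S(\theta;y),
\end{equation}
so we may take $\beta=8/(\lambda\nu^2)$.

\subsection{Examples of structured prediction}\label{sec:examples}
\paragraph{Factor models and chains}
Let $\Y=[q]^n$ with $q,n\ge2$. Let $\ell\colon[q]^2\to\Z_{\ge0}$ be a \emph{token loss} that vanishes exactly on the diagonal. Its maximum is denoted by $H$, and its \emph{size} is $h=\max\{q,H\}$. The target loss is
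\[
L(u;y)=\frac1{nH}\sum_{i=1}^n\ell(u_i,y_i).
\]
A \emph{factor model of order $r$} is given by a family $\F$ of $r$-subsets covering $[n]$. It embeds $y$ as $(e_{y_I})_{I\in\F}$, where $e_{y_I}\in\R^{q^r}$ is the indicator vector of the restriction of $y$ to $I$. The \emph{chain} has $\F=\{\{i,i+1\}:i<n\}$.

\paragraph{Ranking}
Here $\Y$ consists of the $n\times n$ permutation matrices, with rows indexed by items and columns by positions. The \emph{footrule loss} is the total absolute displacement of the items divided by $n^2$. The \emph{Kendall loss} is the number of pairs ordered differently divided by $\binom n2$. Before normalization, the footrule lies between Kendall's distance and twice that distance \cite{DG77}.

\paragraph{Surrogate losses}
For chains and ranking, we use the SparseMAP loss \cite{NMBC18}, generated by $\Omega=\frac\lambda2\|\cdot\|^2$ on $\conv(\Y)$. Throughout, $\lambda=\lambda(n)$ is any efficiently computable rational sequence with
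\[
\lambda\ge16/n\qquad\text{and}\qquad\lambda=O(n^{-2/5}).
\]
The choice $\lambda=16/n$ normalizes the surrogate per token, like the target loss. Counting changed tokens or moved items gives
\begin{equation}\label{eq:Lnorm}
L(u;y)\le\|u-y\|^2/n
\end{equation}
for chains and for both ranking losses. By \eqref{eq:anchor}, Assumption~\ref{asp:sur} holds with $\phi=y^*$, $a=1/2$, $b=2/\lambda$, and $\beta=4/\lambda$.

Our upper bounds also cover the base-two CRF loss $S=-\log_2p_\theta(y)$ of a factor model, where $p_\theta(y)\propto2^{\ip{\theta,y}}$. Let $\phi$ sample from $p_\theta$, and let $y^*$ be a mode. Since $1-p_\theta(y)\le(\ln2)S$, and $p_\theta(y)\le1/2$ for $y\neq y^*$, we may take $a=1-\ln2$, $b=2|\F|$, and $\beta=1$.

\subsection{Interpolation degree of a loss}
\begin{definition}\label{def:tame}
A token loss is \emph{admissible} if $\ell(c,c')=\|\psi_c-\psi_{c'}\|^2$ for some $\psi_1,\dots,\psi_q\in\R^q$ and every row of $\ell$ contains the value $1$. Translate the points so that $\psi_1=0$, and define
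\[
\Gamma(c,c')=\ip{\psi_c,\psi_{c'}}=\tfrac12\bigl(\ell(c,1)+\ell(c',1)-\ell(c,c')\bigr),\qquad
\sigma_k(\ell)=\lambda_{\min}\Bigl(\sum_{j=0}^k\Gamma^{\circ j}\Bigr).
\]
The \emph{degree} of $\ell$ is the least $k$ with $\sigma_k(\ell)>0$. A family of admissible losses is \emph{tame} if there are constants $k$ and $C$ such that every member, of size $h$, satisfies $\sigma_k\ge h^{-C}$.
\end{definition}

For $v\in\R^q$, we have
\begin{equation}\label{eq:gram}
v^\top\Bigl(\sum_{j=0}^k\Gamma^{\circ j}\Bigr)v=\sum_{j=0}^k\Bigl\|\sum_c v_c\psi_c^{\otimes j}\Bigr\|^2.
\end{equation}
Hence $\sigma_k>0$ exactly when polynomials of degree at most $k$ interpolate all functions on $\{\psi_c\}$. Appendix~\ref{app:examples} verifies the following examples.
\begin{itemize}
\item The 0-1 loss has degree $1$, and $\sigma_1\ge1/4$.
\item The graph distance in a Cartesian product of $k$ nontrivial trees has degree $k$, and $\sigma_k\ge2^{-k}/q$. Thus, absolute error, tree distances, and $\ell_1$ distances on grids of fixed dimension form tame families. The Hamming distances between $k$-bit tokens, for $k=1,2,\dots$, do not.
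\item Squared error $(c-c')^2$ on $[q]$ has degree $q-1$, so the squared errors do not form a tame family.
\end{itemize}

\section{Efficient learning from bandit feedback}\label{sec:upper}
We first analyze a gradient method that tolerates a small multiplicative bias. We then construct an estimator with such a bias.

\subsection{Algorithm based on probes with $O(\sqrt T+D)$ regret}
\begin{definition}
Given $y^*\in\Y$ and $\mu\in\conv(\Y)$, a \emph{probe} draws a prediction $u\in\Y$ together with a function $\Phi\colon\R\to\R^d$ from a finitely supported distribution. Write $\Phi^y=\Phi(L(u;y))$. It is an \emph{$(\epsilon,\Lambda)$-probe} if there are numbers $w(y^*,y)\in[1-\epsilon,1]$, with $w(y^*,y^*)=1$, such that for all $y\in\Y$,
\[
\E[\Phi^y]=w(y^*,y)(\mu-y),\qquad \E\|\Phi^y-\Phi^{y^*}\|^2\le\Lambda.
\]
\end{definition}

\paragraph{Algorithm}
In round $t$, set $W_t=-\eta\sum_{s\le t-D-1}\tilde G_s$, $\mu_t=\hat y_\Omega(W_tx_t)$, and $y_t^*=y^*(W_tx_t)$. Draw $(u_t,\Phi_t)$ from the probe for $(y_t^*,\mu_t)$, and independently draw $X_t\sim\mathrm{Ber}(\gamma)$. Predict $u_t$ if $X_t=1$ and $\phi(W_tx_t)$ otherwise. When the feedback arrives, form
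\[
\tilde G_t=\Bigl(\mu_t-y_t^*+\frac{X_t}{\gamma}\bigl(\Phi_t^{y_t}-\Phi_t^{y_t^*}\bigr)\Bigr)x_t^\top .
\]
The learner can compute $\Phi_t^{y^*_t}$ because it knows $L$. The parameters are
\[
\gamma=\min\Bigl\{1,B\sqrt{\tfrac{\beta\Lambda}{2aT}}\Bigr\},\qquad
\eta=\frac{a}{(2D+1)b+\beta\Lambda/\gamma}.
\]

\paragraph{Regret bound and analysis}
\begin{theorem}\label{thm:probe}
Under Assumption~\ref{asp:sur}, the algorithm with an $(a/2,\Lambda)$-probe achieves
\[
\E[\reg]\le B\sqrt{\frac{2\beta\Lambda T}{a}}+\frac{(2D+1)bB^2}{2a}.
\]
\end{theorem}
\begin{proof}
If $\gamma=1$, the first term is at least $T$, so assume $\gamma<1$. Put $G_t=\nabla S_t(W_t)$ and $w_t=w(y_t^*,y_t)$. Conditionally on earlier rounds, $\tilde G_t$ has mean $w_tG_t$. Its random part vanishes if $y_t=y_t^*$, and otherwise has second moment at most $\Lambda/\gamma$. Thus,
\[
\E\|\tilde G_t\|^2\le(b+\beta\Lambda/\gamma)\,\E[S_t(W_t)].
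\]
If $t-D\le s<t$, then $W_s$ and $W_t$ are determined by the rounds before $s$. Given those rounds, $\tilde G_s$ and $\tilde G_t$ are independent. Hence
\[
\E\ip{\tilde G_s,\tilde G_t}=\E\ip{w_sG_s,w_tG_t}\le\tfrac b2\,\E[S_s(W_s)+S_t(W_t)].
\]
Expanding $\|U+\eta\sum_t\tilde G_t\|^2\ge0$ and using the definition of $W_t$ gives
\[
\sum_t\ip{\tilde G_t,W_t-U}\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\tilde G_t\|^2+\eta\sum_t\sum_{t-D\le s<t}\ip{\tilde G_s,\tilde G_t}.
\]
Let $\mathcal S=\E\sum_tS_t(W_t)$. By the choice of $\eta$, the right side has expectation at most $B^2/(2\eta)+(a/2)\mathcal S$. By convexity and $S_t\ge0$, the left side has expectation at least
\[
\E\sum_tw_t\bigl(S_t(W_t)-S_t(U)\bigr)\ge(1-a/2)\mathcal S-\sum_tS_t(U).
\]
Therefore $(1-a)\mathcal S\le\sum_tS_t(U)+B^2/(2\eta)$. The expected cumulative target loss is at most $(1-a)\mathcal S+\gamma T$. Substituting $\eta$ and $\gamma$ proves the claim.
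\end{proof}

The SELF* assumption of \cite{STSY25} provides an invertible matrix $V$ such that $\ip{u,Vy}\in[-1,1]$ can be computed from the feedback. For uniform $u\in\Y$ and $Q=\E[uu^\top]$, it ensures that $V^{-1}Q^+u\ip{u,Vy}$ has mean $y$ and second moment at most $\operatorname{tr}(V^{-1}Q^+V^{-\top})\le\omega$. Subtracting this vector from $\mu$ gives a $(0,4\omega)$-probe.

\begin{corollary}\label{cor:self}
In the SELF* setting of \cite{STSY25}, the algorithm achieves $\E[\reg]=O(B\sqrt{\omega T}+B^2(D+1))$, where the constant depends only on $a$, $b$, and $\beta$.
\end{corollary}

\subsection{The exponential probe}
Consider a factor model of order $r$. For $\epsilon\in(0,1/2]$, let
\[
\tau=\frac{\epsilon}{nH},\qquad Z=\bigl(e^{-\tau\ell(c,c')}\bigr)_{c,c'\in[q]},\qquad Z_r=Z^{\otimes r}.
\]
Then $e^{-\epsilon L(u;y)}=\prod_iZ(u_i,y_i)$. Choose $I\in\F$ uniformly, choose $u_I\in[q]^I$ uniformly, and let $u$ agree with $y^*$ outside $I$. Let $\Phi(v)$ vanish outside the block $I$, and on that block let it equal
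\[
|\F|\,q^r\,e^{-\epsilon v}\sum_{c\in[q]^I}Z_r(y_I^*,c)\,Z_r^{-1}(c,u_I)\,(\mu_I-e_c).
\]
Exploration thus changes at most $r$ tokens of the anchor.

\begin{lemma}\label{lem:exp}
If the smallest singular value $\zeta$ of $Z$ is positive, this is an $(\epsilon,\,2|\F|^2q^{3r}\zeta^{-2r})$-probe. If $\ell$ is admissible, then $\zeta\ge(2\tau)^k\sigma_k/(e\,k!)$ for every $k$.
\end{lemma}
\begin{proof}
Fix $I$ and put $\rho=\prod_{i\notin I}Z(y_i^*,y_i)$. Then $e^{-\epsilon L(u;y)}=\rho Z_r(u_I,y_I)$, and
\[
q^r\,\E_{u_I}\bigl[Z_r^{-1}(c,u_I)Z_r(u_I,y_I)\bigr]=\ind[c=y_I].
\]
The conditional mean of block $I$ is therefore $|\F|\,\rho Z_r(y_I^*,y_I)(\mu_I-e_{y_I})$. The scalar $\rho Z_r(y_I^*,y_I)$ equals $e^{-\epsilon L(y^*;y)}$, which does not depend on $I$. Averaging over $I$ gives the required mean, with $w(y^*,y)=e^{-\epsilon L(y^*;y)}$.

For the second moment, the entries of $Z_r$ and the values $e^{-\epsilon L}$ lie in $[0,1]$. Each column of $Z_r^{-1}$ has $\ell_1$ norm at most $q^{r/2}\zeta^{-r}$, and $\|\mu_I-e_c\|\le\sqrt2$. Thus, $\|\Phi^y-\Phi^{y^*}\|\le\sqrt2|\F|q^{3r/2}\zeta^{-r}$.

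For admissible $\ell$, let $A$ be diagonal with $A_{cc}=e^{-\tau\|\psi_c\|^2}\ge e^{-1/2}$. Expanding the exponential gives
\[
Z=A\Bigl(\sum_{j\ge0}\frac{(2\tau)^j}{j!}\Gamma^{\circ j}\Bigr)A.
\]
Every $\Gamma^{\circ j}$ is positive semidefinite, and $2\tau\le1$. The middle factor thus has smallest eigenvalue at least $(2\tau)^k\sigma_k/k!$.
\end{proof}

Taking $\epsilon=a/2$ in Lemma~\ref{lem:exp} and applying Theorem~\ref{thm:probe} yields the following bound.

\begin{theorem}\label{thm:upper}
Consider a factor model of order $r$ satisfying Assumption~\ref{asp:sur}, with an admissible token loss. If $\sigma_k>0$, the algorithm achieves
\[
\E[\reg]\le2|\F|\Bigl(\frac{e\,k!\,q^{3/2}(nH/a)^k}{\sigma_k}\Bigr)^{r}B\sqrt{\frac{\beta T}{a}}+\frac{(2D+1)bB^2}{2a}.
\]
\end{theorem}

For fixed $r$, a round requires polynomially many operations besides computing $\hat y_\Omega$, $\phi$, and $y^*$. For chains with SparseMAP, the whole algorithm is efficient (Appendix~\ref{app:time}).

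\section{Computational lower bounds}\label{sec:lower}
We now show that the condition on $\sigma_k$ is necessary. We take $D=0$ and use the standard decisional LWE assumption with polynomial modulus, against nonuniform adversaries. Regev \cite{R09} gave a quantum reduction from worst-case lattice problems to LWE.

\begin{assumption}[LWE]\label{asp:lwe}
There are a constant $c_0$ and, for all large $\kappa$, a modulus $2\le p\le\kappa^{c_0}$ and a distribution $\chi$ on integers of absolute value less than $p/8$ with the following property. Let $s\in\Z_p^\kappa$ be uniform. Circuits of size $\poly(\kappa)$ have advantage $o(1)$ in distinguishing $\poly(\kappa)$ independent samples $(\alpha,\ip{\alpha,s}+e\bmod p)$, with $\alpha\in\Z_p^\kappa$ uniform and $e\sim\chi$, from uniform elements of $\Z_p^{\kappa+1}$.
\end{assumption}

\subsection{Reduction from LWE}
Represent residues by $0,\dots,p-1$. Encrypt a bit $\xi$ as $v=\ip{\alpha,s}+e+\xi\lfloor p/2\rfloor\bmod p$, and define
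\begin{equation}\label{eq:enc}
x=\frac{(\alpha,v,1)}{p(\kappa+2)},\qquad z=v-\ip{\alpha,s}+\kappa p^2\in\{0,\dots,M-1\},\qquad M=\kappa p^2+p.
\end{equation}
Let $f(z)=0$ if $z$ is congruent modulo $p$ to an integer of absolute value less than $p/8$, and let $f(z)=1$ otherwise. Then $f(z)=\xi$ and $f(\xi\lfloor p/2\rfloor)=\xi$. Also, $\|x\|\le1$. Since $p(\kappa+2)\le M$, the numbers $1$ and $z$ are linear functions of $x$ with coefficient norms at most $M$ and $2M^2$, respectively.

The next lemma isolates what we need from a model. It must compute $f(z)$ from scores affine in $z$, while its loss hides all other information about $z$.

\begin{lemma}\label{lem:red}
Suppose that, for infinitely many $\kappa$, we have a chain or ranking problem and a horizon $T$, with $d\le n^2$ and $3M^4\le n$. Suppose that $n$, $T$, and, for chains, $h$ are at most $\poly(\kappa)$. Let $P_0,\dots,P_{M-1}$ be distributions on $\Y$ satisfying the following conditions.
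\begin{enumerate}
\item[(A)] There are $\vartheta^0,\vartheta^1\in\Z^d$, with entries of absolute value at most $M^2$, such that $P_z$ is supported on the maximizers of $\ip{\vartheta^0+z\vartheta^1,\cdot}$ over $\Y$. Any two of these maximizers are at squared distance $O(n^{1/3})$.
\item[(B)] If $f(z)=f(z')$, then for every $u\in\Y$, the laws of $L(u;y)$ under $P_z$ and $P_{z'}$ have total variation distance $o(1/T)$.
\item[(C)] If $f(z)\ne f(z')$, then $L(u;y)+L(u;y')\ge1/2-o(1)$ for every $u\in\Y$ and all $y,y'$ in the supports of $P_z,P_{z'}$, respectively.
\end{enumerate}
All estimates are uniform in $z,z',u,y,y'$. Under Assumption~\ref{asp:lwe}, for every efficient learner and all sufficiently large such $\kappa$, there are a sequence and a comparator with $m\le n$, $B=n^3$, and $\E[\reg]\ge T/5$.
\end{lemma}
\begin{proof}
Draw $s$. Independently in each round, draw a uniform bit $\xi_t$, generate $(x_t,z_t)$ by \eqref{eq:enc}, and draw $y_t\sim P_{z_t}$.

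\emph{The comparator.} There is a matrix $U$, depending only on $s$, with $Ux_t=n(\vartheta^0+z_t\vartheta^1)$ and $\|U\|\le3nM^4\sqrt d\le n^3$. All outputs have the same norm, and $\|y\|^2-\|\mu\|^2\le2\ip{y,y-\mu}$. Hence
\begin{align*}
S(\theta;y)&=\max_{\mu\in\conv(\Y)}\Bigl\{\ip{\theta,\mu-y}+\tfrac\lambda2\bigl(\|y\|^2-\|\mu\|^2\bigr)\Bigr\}\\
&\le\max_{y'\in\Y}\Bigl\{\ip{\theta,y'-y}+\tfrac\lambda2\|y'-y\|^2\Bigr\}.
\end{align*}
Take $(\theta,y)=(Ux_t,y_t)$. If $y'$ does not maximize the score, its term is at most $-n+\lambda n\le0$. Otherwise, its term is $O(\lambda n^{1/3})=o(1)$ by (A). Thus, $\sum_tS_t(U)=o(T)$.

\emph{The learner.} Consider a second game, in which $y_t$ is drawn from $P_{\xi_t\lfloor p/2\rfloor}$. Couple the two games with the same secret, bits, inputs, and learner's coins. While the feedback agrees, the predictions agree. By (B), we can make all $T$ feedback values agree with probability $1-o(1)$. These values are the incurred losses, so the expected average losses differ by $o(1)$.

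The second game can be simulated from $T$ LWE samples without knowing $s$. A third game runs this simulation on uniform samples. Consider the test that accepts with probability equal to the learner's average loss. Its bits $\xi_t$, outputs $y_t$, and coins are independent of the samples, so we can fix them without decreasing its advantage. The result is a circuit of size $\poly(\kappa)$. The expected average losses in the second and third games therefore differ by $o(1)$.

In the third game, the prediction in round $t$ is independent of $(\xi_t,y_t)$. By (C), its expected loss is at least $1/4-o(1)$. The expected surrogate regret in the original game is thus at least $(1/4-o(1))T$. By averaging, we can fix $s$ and the sequence.
\end{proof}

By (A) and \eqref{eq:Lnorm}, predicting a maximizer of $\ip{Ux_t,\cdot}$ has target loss $O(n^{-2/3})$ in every round. Our lower bounds therefore also hold for the standard regret against these predictors.

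\subsection{Hiding a bit from the loss}
The following lemmas are proved in Appendix~\ref{app:hide}. The first turns a failure of interpolation into an encoding of a bit. The second shows that binomial noise hides differences in high-order moments.

\begin{lemma}\label{lem:pair}
Let $\ell$ be admissible with $\sigma_k\le1/4$. There are distributions $\pi_0,\pi_1$ on $[q]$ with disjoint supports such that, for all $u\in[q]$ and $j\le k/2$,
\[
\bigl|\E_{c\sim\pi_0}[\ell(u,c)^j]-\E_{c\sim\pi_1}[\ell(u,c)^j]\bigr|\le8(4h)^j\sqrt{\sigma_k}.
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $X,X'$ take values in $\{0,\dots,H\}$, with $|\E[X^j]-\E[(X')^j]|\le\varepsilon$ for $1\le j\le r$. Let $Y\sim\mathrm{Bin}(N,1/2)$ be independent of them. The total variation distance between $X+Y$ and $X'+Y$ is at most $2^r\varepsilon+(4H^2/N)^{(r+1)/2}$.
\end{lemma}

\subsection{Linear regret for chains}
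\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asp:lwe} holds. Fix $k\ge1$ and an efficient learner for chains, and let $n$ be sufficiently large. For every admissible $\ell$ with $h\le n^{1/300}$ and $\sigma_k\le n^{-k}$, and every $T\le n^{k/15}$, there is an instance with $m\le n$, $B=n^3$, and
\[
\E[\reg]\ge T/5.
\]
\end{theorem}
\begin{proof}
Let $N=\lceil n^{1/3}\rceil$, and let $\kappa$ be the largest integer with $\kappa^{2c_0+2}\le N^{1/20}$. Then $n\le\poly(\kappa)$, and
\[
M\le N^{1/20},\qquad h\le N^{1/100},\qquad\sigma_k\le N^{-k},\qquad T\le N^{k/5}.
\]
In particular, $d\le n^2$ and $3M^4\le n$. If the theorem failed for infinitely many $n$, we could choose one counterexample for each of infinitely many $\kappa$. It thus suffices to verify the conditions of Lemma~\ref{lem:red}.

Take $\pi_0,\pi_1$ from Lemma~\ref{lem:pair}. Choose $\cl\colon[q]\to\{0,1\}$ equal to $\xi$ on the support of $\pi_\xi$, and choose tokens $v_0,v_1$ with $\ell(v_0,v_1)=H$. Under $P_z$, the tokens are independent and form three consecutive segments.
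\begin{itemize}
\item The \emph{trace} has $M$ tokens, indexed by $j=0,\dots,M-1$. Token $j$ has law $\pi_{f(\min\{j,z\})}$.
\item The \emph{payload} has $n-M-N$ tokens, all equal to $v_{f(z)}$.
\item The \emph{noise} has $N$ tokens, each uniform on $[q]$.
\end{itemize}

\emph{Condition (A).} Give the pair $(c,c')$ at trace indices $j-1,j$ the score
\[
\begin{cases}
\ind[\cl(c)=\cl(c')]&\text{if }f(j)=f(j-1),\\
(2z-2j+1)\,\ind[\cl(c)\ne\cl(c')]&\text{if }f(j)\ne f(j-1).
\end{cases}
\]
This term favors a change of class exactly when $f(j)\ne f(j-1)$ and $j\le z$. Add $\ind[\cl(c)=f(0)]$ to the first edge. Give the edge from the trace to the payload the score $\ind[c'=v_{\cl(c)}]$, and give edges inside the payload the score $\ind[c=c']$. All other scores are zero.

These terms can be maximized simultaneously. The maximizers are exactly the sequences in which trace token $j$ has class $f(\min\{j,z\})$ and every payload token is $v_{f(z)}$. Two such sequences differ in at most $M+N$ tokens, so their squared distance is at most $4(M+N)$. The score coefficients have absolute value at most $2M\le M^2$.

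\emph{Condition (B).} Fix $u$. At each noise position $i$, choose $u_i'$ with $\ell(u_i,u_i')=1$. Let $J$ be the set of noise positions where $y_i\in\{u_i,u_i'\}$. Chernoff's bound gives $|J|\ge N/q$ except with probability $e^{-N/(4q)}$. Condition on $J$ and on the other noise tokens. The positions in $J$ then contribute an independent $\mathrm{Bin}(|J|,1/2)$ variable to $nHL(u;y)$.

When $f(z)=f(z')$, only the trace distributions differ. Change them one token at a time, and apply Lemmas~\ref{lem:pair} and~\ref{lem:smooth} with $r=\lfloor k/2\rfloor$. The total variation distance is at most
\[
e^{-N/(4q)}+M\Bigl(8(8h)^{k/2}N^{-k/2}+(4h^3/N)^{(k+1)/4}\Bigr)\le3N^{0.05-0.225(k+1)}=o(1/T)
\]
for large $N$.

\emph{Condition (C).} Since $\ell$ is a squared Euclidean distance, $\ell(c,v_0)+\ell(c,v_1)\ge H/2$ for every $c$. The payload alone gives $L(u;y)+L(u;y')\ge(n-M-N)/(2n)$.
\end{proof}

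\subsection{The dichotomy}
\begin{theorem}\label{thm:main}
Consider chains with the SparseMAP surrogate and a family $\mathcal L$ of admissible token losses.
\begin{enumerate}
\item[(i)] If $\mathcal L$ is tame, an efficient learner achieves $\E[\reg]\le\poly(n,h)\bigl(B\sqrt T+B^2(D+1)\bigr)$ for all $\ell\in\mathcal L$.
\item[(ii)] If $\mathcal L$ is not tame and Assumption~\ref{asp:lwe} holds, then for all constants $C,\delta>0$, no efficient learner achieves $\E[\reg]\le(nhmB)^CT^{1-\delta}$ on all instances with $\ell\in\mathcal L$ and $D=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:upper} with $r=2$.

For (ii), fix an integer $k>90C/\delta$. We claim that for infinitely many $n$, some member of $\mathcal L$ satisfies the hypotheses of Theorem~\ref{thm:lower}. This is immediate if a member has $\sigma_k=0$. Otherwise, infinitely many members satisfy $\sigma_k<h^{-300k}$, since finitely many exceptions could be absorbed by increasing the exponent in Definition~\ref{def:tame}. There are finitely many losses of each size, so these members have unbounded size. Taking $n=h^{300}$ proves the claim.

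With $T=\lfloor n^{k/15}\rfloor$, Theorem~\ref{thm:lower} and the proposed bound would give $T/5\le n^{6C}T^{1-\delta}$. This fails for large $n$.
\end{proof}

The bounds are also informative for a single loss of degree $k\ge2$. Theorem~\ref{thm:upper} gives regret $O(n^{2k+3/2}B\sqrt T+nB^2)$ when $D=0$. Theorem~\ref{thm:lower} gives linear regret for $B=n^3$ and all $T\le n^{(k-1)/15}$. No such growth of the exponent occurs with full information or unlimited computation.

\begin{proposition}\label{prop:stat}
Let $D=0$. For chains with any token loss, and for ranking with either loss, an efficient full-information learner achieves $\reg=O(nB^2)$. An inefficient bandit learner achieves $\E[\reg]=O\bigl(d\sqrt{mT\log(nBT)}\bigr)$.
\end{proposition}
Both statements follow from known techniques; see Appendix~\ref{app:stat}.

\section{Ranking with bandit feedback}\label{sec:rank}
The ranking model has no pairwise scores, but its matching constraints can play the role of the chain's interactions.

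\begin{theorem}\label{thm:rank}
Consider ranking with the SparseMAP surrogate.
\begin{enumerate}
\item[(i)] For the footrule loss, an efficient learner achieves $\E[\reg]=O(n^4B\sqrt T+nB^2(D+1))$.
\item[(ii)] For the Kendall loss, suppose that Assumption~\ref{asp:lwe} holds. For every efficient learner and integer $C\ge1$, there are infinitely many $n$ admitting an instance with $m\le n$, $B=n^3$, $D=0$, $T=n^C$, and $\E[\reg]\ge T/5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. For the lower bound, a small group of items occupies one of two blocks of positions, according to the plaintext. The matching constraints then force almost all other items either to stay or to rotate by half the list. The order within the small group records $z$. We choose this order so that the relative order of any bounded number of these items has a law independent of $z$. Low-order moments of Kendall's distance depend only on such relative orders.

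\section{Conclusion}
For chains with admissible token losses, efficient learning from bandit feedback is governed by the interpolation degree of the loss and its conditioning. Whenever such learning is possible at any rate $T^{1-\delta}$, the exponential probe achieves the rate $\sqrt T$, assuming LWE.

Our hard instances randomize a vanishing fraction of each output, and we use $\lambda=O(n^{-2/5})$ to make the comparator's surrogate loss small. We do not prove hardness for exactly separable data or against the unnormalized CRF loss. It also remains open to determine the constant in the exponent $\Theta(k)$ and to classify losses that are not admissible. For those losses, the first part of Lemma~\ref{lem:exp} still gives a sufficient condition.

\appendix
\section{Additional related work}\label{app:related}
\paragraph{Structured prediction with bandit feedback}
The closest work is \cite{STSY25}. Earlier, Sokolov et al.\ \cite{SKLR16} trained log-linear structured models from loss values and analyzed convergence for several stochastic objectives, mostly to stationary points. Chang et al.\ \cite{CKA15} obtained guarantees relative to a reference policy and one-step deviations. The surrogate gap technique is due to van der Hoeven \cite{H20} and was developed in \cite{HFC21,SBTO24,SBC25}. We are not aware of an earlier characterization of efficient bandit structured prediction in terms of the target loss.

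\paragraph{Gradient estimation}
Subtracting the estimate at a predicted outcome is a control variate, as in bandit learning with predictable sequences \cite{RS13}. Expressing the cost of delay through products of outstanding gradients is standard \cite{JGS16,STSY25}. The connection between nearly constant Gaussian kernel matrices and polynomial interpolation is known as the flat limit \cite{BU21}. The eigenvalue estimate in Lemma~\ref{lem:exp} is an elementary form of it.

\paragraph{Hardness}
Beygelzimer et al.\ \cite{BPS19} proved NP-hardness of a consistency problem arising in bandit classification. Brukhim et al.\ \cite{BPDS25} studied computational barriers for general bandit classes. Proving hardness of learning by implementing decryption goes back to Kearns and Valiant \cite{KV94}, and Klivans and Sherstov \cite{KS09} did so with lattice cryptosystems and halfspaces. Our additional task is to hide the computation from the loss while displaying it in the output. This follows the idea of masking against side-channel attacks \cite{CJRR99,ISW03}. Moment matching is a standard lower-bound method \cite{WY20}. The words in Appendix~\ref{app:rank} are the classical Prouhet--Thue--Morse words, and equality of subsequence counts is the binomial equivalence of \cite{RS15}.

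\section{Details omitted from Sections 2 and 3}
\subsection{Examples of degrees}\label{app:examples}
For the 0-1 loss, put $s=\sum_cv_c$ and $s'=\sum_{c\ne1}v_c$. The form \eqref{eq:gram} with $k=1$ equals $s^2+\frac12(s')^2+\frac12\sum_{c\ne1}v_c^2$. Since $v_1^2\le2s^2+2(s')^2$, it is at least $\|v\|^2/4$.

For a rooted tree, let $\psi_c$ be the indicator vector of the edges on the path from the root to $c$. The indicator of a vertex equals the coordinate of its parent edge, or $1$ for the root, minus the coordinates of its child edges. For a tree with $q'$ vertices, the squared coefficients of these affine functions sum to $2q'-1$.

For a product of $k$ trees, concatenate the embeddings and multiply the affine functions. This gives interpolating polynomials of degree at most $k$ whose squared coefficients sum to at most $2^kq$. Pairing the polynomial for $c$ with $v$ gives $v_c$. Cauchy--Schwarz and \eqref{eq:gram} then yield $\sigma_k\ge2^{-k}/q$. Choosing one edge in each tree gives a $k$-cube, on which parity cannot be interpolated with degree less than $k$.

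For squared error, the points $\psi_c$ are $q$ distinct points on a line, so the degree is $q-1$.

\subsection{Running time}\label{app:time}
The chain and Birkhoff polytopes are described by polynomially many linear constraints. The point $\hat y_\Omega(\theta)$ is the Euclidean projection of $\theta/\lambda$, so it is computed by convex quadratic programming. All outputs have equal norm, so a nearest output is found by the Viterbi algorithm or by maximum-weight matching.

To use rational arithmetic, choose $\epsilon\in[a/4,a/2]$ so that $e^{-\tau}$ is a rational of polynomial bit length. Round $\gamma$, and then $\eta$, down by at most a factor of two. For fixed $k$, this changes only constants in the bounds. The projection is piecewise affine, with coefficients of polynomial bit length. The bit length of the iterates therefore grows by only a polynomial amount per round.

\section{Details omitted from Section 4}
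\subsection{Proofs of Lemmas~\ref{lem:pair} and~\ref{lem:smooth}}\label{app:hide}
\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $v$ be a unit eigenvector for $\sigma_k$. By \eqref{eq:gram}, $\|\sum_cv_c\psi_c^{\otimes i}\|\le\sqrt{\sigma_k}$ for $0\le i\le k$. Write
\[
\ell(u,c)=\|\psi_u\|^2-2\ip{\psi_u,\psi_c}+\ip{I_q,\psi_c^{\otimes2}}.
\]
The three coefficient tensors have norms summing to at most $H+2\sqrt H+\sqrt q\le4h$. Expanding the $j$th power gives
\[
\Bigl|\sum_cv_c\,\ell(u,c)^j\Bigr|\le(4h)^j\sqrt{\sigma_k}\qquad(2j\le k).
\]
Let $\rho_0$ and $\rho_1$ be the masses of the positive and negative parts of $v$. We have $\rho_0+\rho_1\ge1$ and $|\rho_0-\rho_1|\le\sqrt{\sigma_k}\le1/2$, so both masses are at least $1/4$. Normalize the two parts to obtain $\pi_0$ and $\pi_1$. Then
\[
\pi_0-\pi_1=\frac v{\rho_0}+\frac{\rho_1-\rho_0}{\rho_0}\,\pi_1.
\]
The difference of the $j$th moments is at most $4(4h)^j\sqrt{\sigma_k}+4H^j\sqrt{\sigma_k}$.
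\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For a polynomial in $x$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Taylor expansion at $1$ gives
\[
x^X=\sum_{j=0}^r\binom Xj(x-1)^j+(x-1)^{r+1}Q_X(x),\qquad Q_X(x)=\sum_{i=0}^{X-r-1}\binom{X-1-i}{r}x^i,
\]
and $\|Q_X\|_1=\binom X{r+1}\le H^{r+1}/(r+1)!$. As a polynomial in $X$, the coefficients of $\binom Xj$ have absolute values summing to $1$. Hence $|\E\binom Xj-\E\binom{X'}j|\le\varepsilon$ for $j\le r$. Put $s=r+1$. The total variation distance is half the norm of the difference of the generating functions, so it is at most
\[
2^r\varepsilon+\frac{H^s}{s!}\Bigl\|(x-1)^s\Bigl(\frac{1+x}2\Bigr)^N\Bigr\|_1.
\]
By unimodality, $\|(x-1)((1+x)/2)^{N'}\|_1$ is twice the largest probability of $\mathrm{Bin}(N',1/2)$. It is thus at most $2/\sqrt{N'+1}$. Apply this to $s$ factors with $N'=\lfloor N/s\rfloor$. The norm in the last display is then at most $(4s/N)^{s/2}$, and $s^{s/2}\le s!$ completes the proof.
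\end{proof}

\subsection{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
With full information, use exact gradients, no exploration, and $\eta=a/b$ in the proof of Theorem~\ref{thm:probe}. This is the argument of \cite{H20,SBTO24}, and it gives $\reg\le bB^2/(2a)=O(nB^2)$.

For bandit feedback, we use the following result \cite[Section 3.3]{BCK12}. If losses are inner products in $\R^{d'}$ bounded by $1$ in absolute value, a bandit algorithm achieves expected regret $O(\sqrt{d'T\log N})$ against $N$ experts that recommend actions in each round. Our losses have this form with $d'\le d$. For the Kendall loss, use the indicators of the ordered pairs of items.

Each $S_t$ is $\sqrt{2n}$-Lipschitz. Take a net of radius $1/(T\sqrt{2n})$ in the comparator ball, of size at most $(1+2BT\sqrt{2n})^{dm}$. Each point $U'$ of the net defines an expert that predicts $y^*(U'x_t)$, with loss at most $S_t(U')$. The expert nearest to $U$ has cumulative loss at most $\sum_tS_t(U)+1$, which proves the bound.\qed

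\section{Details omitted from Section 5}\label{app:rank}
\subsection{Proof of Theorem~\ref{thm:rank}(i)}
Let $A_{jj'}=|j-j'|$, so that $n^2L(u;y)=\ip{u,yA}$. Let $\bar J$ have all entries $1/n$, and let $P=I_n-\bar J$. If the coordinates of $v$ sum to zero, then
\[
v^\top Av=-2\sum_{j<n}(v_1+\dots+v_j)^2\le-\tfrac12\|v\|^2.
\]
Thus, $PAP$ is invertible on the range of $P$, and its pseudo-inverse has operator norm at most $2$.

A uniform permutation matrix $u$ satisfies $\operatorname{Cov}(u_{ij},u_{i'j'})=P_{ii'}P_{jj'}/(n-1)$. Consequently,
\[
(n-1)\,\E[(u-\bar J)\ip{u,yA}]=PyAP=(y-\bar J)PAP.
\]
It follows that $\Phi(v)=\mu-\bar J-(n-1)n^2v\,(u-\bar J)(PAP)^+$ defines a $(0,4n^7)$-probe. Apply Theorem~\ref{thm:probe} with $a=1/2$ and $b,\beta=O(n)$. Efficiency follows from Appendix~\ref{app:time}.\qed

\subsection{Proof of Theorem~\ref{thm:rank}(ii)}
For a word $\mathbf w$ over $\Z_M$, let $\mathbf w+z$ be obtained by adding $z$ to each letter. Let $\mathbf w^0$ be the one-letter word $0$, and let $\mathbf w^{l+1}$ be the concatenation of $\mathbf w^l,\mathbf w^l+1,\dots,\mathbf w^l+(M-1)$.

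\begin{lemma}\label{lem:word}
For every word of length at most $l$, its number of occurrences as a subsequence of $\mathbf w^l+z$ does not depend on $z$.
\end{lemma}
\begin{proof}
The case $l=0$ is trivial. An occurrence in $\mathbf w^{l+1}+z$ splits the given word into $M$ consecutive, possibly empty pieces, one for each block. If all pieces have length at most $l$, their count is independent of $z$ by induction. Otherwise, the whole word lies in one block. The total count of this second kind is a sum over all $M$ shifts of $\mathbf w^l$, so it is also independent of $z$.
\end{proof}

\paragraph{Construction}
Given $\kappa$, let $M$ be as in \eqref{eq:enc}, and set
\[
r=16C,\quad \mathbf w=\mathbf w^{2r},\quad g=M^{2r},\quad N=16g^8,\quad\Delta=N^3,\quad R=2\Delta+1,\quad n=Rg+2N.
\]
Then $N^3\le n\le N^4$, $3M^4\le n$, and $n\le\poly(\kappa)$. The word $\mathbf w$ has length $g$ and contains each letter $g/M$ times.

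Index the first $Rg$ items and positions by pairs $(i,o)\in\{0,\dots,R-1\}\times[g]$, with positions ordered lexicographically. Call $i$ the block, and add block indices modulo $R$. Item $(0,o)$ is a \emph{trace item} with letter $\mathbf w_o$. Items $(i,o)$ with $i\ne0$ are \emph{payload items}. The last $2N$ items form $N$ \emph{noise pairs}, each with its own two adjacent positions at the end.

For $\xi=f(z)$, define $P_z$ by the following independent choices.
\begin{itemize}
\item The trace items fill block $\xi\Delta$, uniformly among the arrangements whose letters spell $\mathbf w+z$.
\item Payload item $(i,o)$ takes position $(i+\xi\Delta,o)$.
\item Each noise pair fills its two positions in a uniform order.
\end{itemize}
We verify the conditions of Lemma~\ref{lem:red} for $T=n^C$.

\paragraph{Condition (A)}
Give payload item $(i,o)$ score $1$ at positions $(i,o)$ and $(i+\Delta,o)$, and score $0$ elsewhere. Give a noise item score $1$ at the two positions of its pair, and score $0$ elsewhere. For a trace item with letter $c$ and a position $(i,o)$, let $j\in\{0,\dots,M-1\}$ be the residue of $c-\mathbf w_o$. If $i=f(j)\Delta$, assign the score
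\[
2jz-j^2=z^2-(j-z)^2.
\]
All other scores of trace items are $-1$. These scores are affine in $z$, with integer coefficients of absolute value at most $M^2$.

In the support of $P_z$, every item receives its largest score. Every maximizer must therefore do the same. For trace items, this forces $j=z$, so they fill block $\xi\Delta$ and spell $\mathbf w+z$. If $\xi=0$, block $0$ is full. The payload items of block $-\Delta$ must then stay, followed by those of block $-2\Delta$, and so on. If $\xi=1$, block $\Delta$ is full. The payload items of block $\Delta$ must then move, followed by those of block $2\Delta$, and so on. Since $\gcd(\Delta,R)=1$, this determines every payload item. Two maximizers thus differ on at most $g+2N=O(n^{1/3})$ items.

\paragraph{Condition (B)}
Fix $u$ and $\xi$. The relative order of two items is determined by $\xi$ unless both are trace items or they form a noise pair. Hence
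\[
\tbinom n2L(u;y)=\mathrm{const}(u,\xi)+X_z+Y,
\]
where $X_z\in\{0,\dots,g^2\}$ counts discordant pairs of trace items and $Y\sim\mathrm{Bin}(N,1/2)$ is independent of $X_z$.

Take a list of at most $2r$ distinct trace items, of which $l_c$ have letter $c$. The probability that they appear in the listed order is the number of occurrences of their letter string as a subsequence of $\mathbf w+z$, divided by
\[
\prod_c\frac{(g/M)!}{(g/M-l_c)!}.
\]
By Lemma~\ref{lem:word}, this probability is independent of $z$. For $j\le r$, the variable $X_z^j$ is a sum of indicators that each depend on the relative order of at most $2r$ trace items. The first $r$ moments of $X_z$ are therefore independent of $z$. Lemma~\ref{lem:smooth} bounds the total variation distance by
\[
(4g^4/N)^{(r+1)/2}=N^{-(r+1)/4}=o(N^{-4C})=o(1/T).
\]

\paragraph{Condition (C)}
Changing $\xi$ reverses the order between the items of blocks $0,\dots,\Delta$ and those of blocks $\Delta+1,\dots,2\Delta$. By the triangle inequality,
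\[
L(u;y)+L(u;y')\ge L(y;y')\ge\frac{\Delta(\Delta+1)g^2}{\binom n2}=\frac12-o(1).
\]
Lemma~\ref{lem:red} now proves the theorem.\qed

\end{document}
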